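# A Sharp Spectral Lower Bound for Self-Expression, and When PRO-DSC Collapses to Orthogonal Lines

Claude

*Autonomous unpublished manuscript*

## Abstract

PRO-DSC (Meng et al., 2025) prevents rank collapse in deep subspace clustering by adding a log-determinant to the self-expressive model. Its guarantee of a union of orthogonal subspaces rests on a coherence condition on the unknown solution. In this paper, we study how far that guarantee can be improved when the unit-norm features and the coefficients are free variables. For a class of regularizers containing the elastic net and $\ell_p^p$ with $1<p<2$, and for enough samples, we bound the self-expressive cost from below by an explicit function of the covariance spectrum. Provided the regularizer does not force all coefficients to vanish, the bound is attained exactly by features on orthogonal lines. We deduce that, under the noncollapse condition of PRO-DSC and with the dimension $d$ and the normalized weights fixed, every global minimizer lies on exactly $d$ orthogonal lines once the sample is large. The same holds for the expected loss over large mini-batches. In this setting the coherence condition can therefore be dropped, but every cluster is one-dimensional and there are $d$ clusters. The range $1<p<2$ is sharp: orthogonality can fail at $p=1$ and $p=2$, and for $p>2$ it fails at every local minimizer with more than $d$ samples.

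## 1 Introduction

Subspace clustering groups data points according to the linear subspaces near which they lie. The standard tool is the self-expressive model (Elhamifar & Vidal, 2013), which reconstructs each point from the others and uses the coefficients as the edge weights of a graph. Common regularizers for the coefficients are the $\ell_1$ norm, the squared Frobenius norm (Lu et al., 2012), and their combination, the elastic net (You et al., 2016).

Deep subspace clustering (Ji et al., 2017) learns the features $Z\in\mathbb R^{d\times N}$ together with the coefficients $C\in\mathbb R^{N\times N}$. Haeffele et al. (2021) showed that the joint problem has degenerate optima. PRO-DSC (Meng et al., 2025) responds by rewarding the log-determinant of the features, and its optima have full rank under an explicit condition on the weights.

The geometry of these optima is less well understood. Theorem 3 of Meng et al. (2025) derives a union of orthogonal subspaces from a *compatibly structured coherence* (CSC) condition, which involves the solution itself. The authors leave open when CSC holds. They also suggest, on experimental grounds, that the choice of regularizer matters little.

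In this paper, we address both points for unit-norm features and entrywise regularizers, with $Z$ and $C$ treated as free variables. The regularizer turns out to decide the geometry.

**Contributions.**

1. For *strictly subquadratic* regularizers, which include the elastic net and $\ell_p^p$ with $1<p<2$, we prove a spectral lower bound on the self-expressive cost. Its remainder vanishes exactly on orthogonal lines. It requires a reconstruction weight above the slope of the regularizer at zero, and a large $N$ if $\operatorname{diag}(C)=0$ is imposed (Theorem 1).
2. For these regularizers, we show that every global minimizer lies on exactly $d$ orthogonal lines. Under the noncollapse condition, with $d$ and the normalized weights fixed, this holds for all large sample or batch sizes (Theorem 2). Under an explicit smallness condition, it holds whenever $N/d$ is an integer at least two (Theorem 3).
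3. We show that the range $1<p<2$ cannot be enlarged (Theorem 4 and Corollary 2). We also give a global minimizer of the original problem that satisfies CSC and has no two orthogonal features (Example 1).

## 2 Global Optima of PRO-DSC: A Lower Bound, Its Consequences, and a Threshold

We first fix the model, then state the lower bound and its consequences. The proofs are in Appendix A.

### 2.1 Prerequisite

Let $d\ge2$. The columns $z_1,\dots,z_N$ of $Z$ are unit vectors, as in the implementation of PRO-DSC. For weights $\alpha,\gamma>0$ and a scalar regularizer $\phi$, we minimize

$$
\mathcal L(Z,C)=-\frac12\log\det\Big(I+\frac\alpha N Z^\top Z\Big)+\mathcal E(Z,C),
\qquad
\mathcal E(Z,C)=\frac{\gamma}{2N}\|Z-ZC\|_F^2+\frac1{N^2}\sum_{i,j}\phi(Nc_{ij}).
\tag{1}
$$

For fixed $N$, the factors of $N$ only rename the hyper-parameters. They keep the three terms comparable as $N$ grows. Meng et al. (2025) likewise divide the first two weights by the batch size in their main experiments.

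Our results hold with and without the constraint $\operatorname{diag}(C)=0$. We put $\varepsilon=1/N$ if it is imposed and $\varepsilon=0$ otherwise, and we call the unconstrained entries of $C$ *free*. Write
$$G=Z^\top Z,\qquad \Sigma=ZZ^\top/N,\qquad M=(I-C)(I-C)^\top .$$
The eigenvalues $s_1,\dots,s_d$ of $\Sigma$ sum to one. The *affinity graph* has weights $(|c_{ij}|+|c_{ji}|)/2$. We call $Z$ *decomposable* if its columns split into two nonempty, mutually orthogonal sets.

In this normalization, and for $N\ge d$, the noncollapse condition of Meng et al. (2025) reads $\gamma\lambda_{\max}(M)<\alpha^2/(\alpha+d)$. We use
$$\gamma\le\frac{\alpha^2}{\alpha+d}.\tag{2}$$
Their condition implies (2) whenever $\lambda_{\max}(M)\ge1$, which always holds if $\operatorname{diag}(C)=0$. Their CSC condition asks that $\langle M,G-G^*\rangle$ tend to zero, where $G^*$ is the block-diagonal part of $G$ for a given partition.

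**Definition 1.** An even continuous function $\phi$ with $\phi(0)=0$ is *subquadratic* if it is $C^2$ on $(0,\infty)$ and $\phi'$ is positive, concave and unbounded there. It is *strictly subquadratic* if, in addition, it does not coincide with a multiple of $c^2$ on any neighborhood of zero. We write $\tau_0=\phi'(0+)$.

The elastic net $\phi(c)=\tau|c|+\frac b2c^2$ with $\tau,b>0$ is strictly subquadratic. So is $\phi(c)=\beta|c|^p$ with $\beta>0$ and $1<p<2$. If $\gamma\le\tau_0$, then $C=0$ is optimal for every $Z$, so we exclude that case.

### 2.2 A Sharp Spectral Lower Bound

Let $\Phi$ be the convex conjugate of $\phi$, and define
$$m(s)=\max_{0\le t\le\gamma}\Big\{t-\frac{t^2}{2\gamma}-s\,\Phi(t)\Big\},\qquad -1\le s\le1.\tag{3}$$
A point that is expressed by $Ns$ copies of itself contributes $m(s)/N$ to $\mathcal E$. For the elastic net with $\gamma>\tau$ and $s\ge0$,
$$m(s)=\tau-\frac{\tau^2}{2\gamma}+\frac{b(\gamma-\tau)^2}{2\gamma(b+\gamma s)}.$$

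We measure the departure from orthogonal lines by
$$\Omega(Z)=\frac1{N^2}\sum_{i,j}G_{ij}^2\,(1-G_{ij}^2).$$
This quantity vanishes exactly when any two columns are parallel or orthogonal.

**Theorem 1 (Spectral Lower Bound).** *Let $\phi$ be strictly subquadratic and $\gamma>\tau_0$. There are constants $c_0>0$ and $N_1$, depending only on $\gamma$ and $\phi$, such that for every $d$, every $N\ge N_1$ and every feasible $(Z,C)$,*
$$\mathcal E(Z,C)\ \ge\ \sum_{a=1}^d s_a\,m(s_a-\varepsilon)\ +\ c_0\,\Omega(Z).\tag{4}$$
*If $\Omega(Z)=0$, equality holds for exactly one $C$, and a free entry $c_{ij}$ of this $C$ is nonzero if and only if $z_i=\pm z_j$. Without the diagonal constraint, one can take $N_1=1$.*

The sum in (4) is the cost of placing a fraction $s_a$ of the points on the $a$-th principal axis of $\Sigma$. Up to rounding of the cluster sizes, this rearrangement preserves the covariance, and hence the log-determinant. This gives a lower bound on the excess loss of any other geometry.

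**Corollary 1 (Excess Loss).** *In the setting of Theorem 1, for every $\alpha>0$ there is a constant $L=L(\alpha,\gamma,\phi)$ such that*
$$\mathcal L(Z,C)-\min\mathcal L\ \ge\ c_0\,\Omega(Z)-\frac{L}{2N}.$$

**Remark 1.** Suppose the features are sampled uniformly from the unit spheres of $k$ orthogonal subspaces of dimension $r$. Then $\Omega(Z)\to\frac{r-1}{kr(r+2)}$ almost surely. For $r\ge2$, this standard target of subspace clustering is therefore suboptimal by a margin that does not vanish as $N$ grows.

### 2.3 The Global Minimizers

Corollary 1 gives $\Omega=O(1/N)$ at a global minimizer. The next theorem gives $\Omega=0$ exactly, with no divisibility assumption and no assumption that the optimal spectrum is flat.

It also covers mini-batch training. Put $\mathcal L^\star(Z)=\min_C\mathcal L(Z,C)$. For a probability measure $\mu$ on the unit sphere, the *mini-batch loss* is $\mathcal M_N(\mu)=\mathbb E\,\mathcal L^\star(Z)$, where the $N$ columns are drawn independently from $\mu$.

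**Theorem 2 (Collapse to Orthogonal Lines).** *Fix $d$, $\alpha$, a strictly subquadratic $\phi$, and a weight $\gamma>\tau_0$ satisfying (2). For all sufficiently large $N$:*

*a) the features of every global minimizer of (1) lie on exactly $d$ mutually orthogonal lines, and its affinity graph is the disjoint union of the $d$ corresponding cliques;*

*b) every minimizer of $\mathcal M_N$ is supported on exactly $d$ mutually orthogonal lines.*

In part a), both $G$ and $C$ are block diagonal, so CSC holds as a consequence. When $d$ divides $N$, an explicit condition on the weights can replace the large-sample assumption.

**Theorem 3 (Finite Samples).** *Let $N=dn$ with an integer $n\ge2$. Let $\phi$ be subquadratic, and suppose that*
$$0<\min\{\gamma,\ \phi'(2d)\}-\tau_0\ \le\ \frac{\alpha^2d}{16(\alpha+d)^2}.\tag{5}$$
*Then $\min\mathcal L=-\frac d2\log(1+\alpha/d)+m(1/d-\varepsilon)$. Moreover:*

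*a) if $\phi$ is strictly subquadratic, the optimal $Z$ are exactly those with $n$ columns on each of $d$ orthogonal lines, and the optimal affinity graph consists of the $d$ corresponding cliques;*

*b) if $\phi(c)=\beta c^2$, the optimal $Z$ are exactly the unit-norm tight frames, that is, those with $\Sigma=I/d$.*

For any $\alpha$ and $\gamma$, condition (5) holds once $\phi$ is multiplied by a small enough constant.

**Remark 2.** Suppose that $k<d$ clusters are wanted. In Theorems 2a) and 3a), every grouping of the $d$ lines into $k$ sets gives $k$ orthogonal subspaces and a graph cut of weight zero. The optimum thus does not single out a clustering into $k$ groups.

Adding the $k$-block-diagonal regularizer of Lu et al. (2019) does not change this. That term is the sum of the $k$ smallest Laplacian eigenvalues of the affinity graph. It is nonnegative and vanishes at all the minimizers above, so the set of global minimizers stays the same.

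### 2.4 A Threshold at the Quadratic Regularizer

For regularizers that are flatter than a quadratic at zero, the conclusion is reversed.

**Theorem 4 (No Orthogonal Union).** *Let $\phi\in C^2(\mathbb R)$ be convex, with $\phi(0)=\phi''(0)=0$ and $\phi(c)>0$ for $c\ne0$. For all $\alpha,\gamma>0$, at every local minimizer of (1), each column of $C$ has at most $d-1$ off-diagonal zeros. If $N>d$, then $Z$ is not decomposable.*

**Corollary 2 (Sharp Range of Exponents).** *Let $N$ be a multiple of $d(d+1)$ and $\gamma>0$. Let $\phi(c)=\beta|c|^p$ with $p\ge1$ and $0<\beta\le\alpha^2/(64(\alpha+d)^2)$. Then all global minimizers of (1) are decomposable if and only if $1<p<2$.*

**Remark 3.** The proof of Theorem 3 in Meng et al. (2025) uses one property of the regularizer: deleting nonzero off-block coefficients strictly decreases it. Every $\ell_p^p$ penalty has this property. By Corollary 2, the property does not determine the geometry of the optimum.

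## 3 Examples

**Example 1 (CSC does not imply orthogonality).** Consider PRO-DSC as originally posed, with the constraint $\|Z\|_F^2=N$ and the $k$-block-diagonal regularizer, where $2\le k\le d$. Let $Z$ contain $n\ge2$ copies of each vertex of a regular simplex inscribed in the unit sphere, so that $N=(d+1)n$. Put $c_{ij}=1/(n-1)$ between distinct copies of the same vertex, and $c_{ij}=0$ otherwise.

Then $\Sigma=I/d$, $Z=ZC$, and the affinity graph has $d+1$ components. Each term of the objective takes its smallest possible value, so $(Z,C)$ is a global minimizer for all weights. Since $\lambda_{\max}(M)\le4$, the noncollapse condition holds for small $\gamma$. For any grouping of the vertices into $k$ blocks, $M$ is block diagonal, and so $\langle M,G-G^*\rangle=0$. However, every entry of $G$ equals $1$ or $-1/d$.

Theorem 3 of Meng et al. (2025) therefore cannot be read as saying that every optimum satisfying CSC has a block-diagonal Gram matrix. Its proof compares $G$ with $G^*$. Here $G^*$ has rank $d+1$, so it is not the Gram matrix of features in $\mathbb R^d$.

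**Example 2 (A practical problem size).** For CIFAR-10, Meng et al. (2025) use $d=128$ and batches of size $N=1024$, with $\alpha=10d$ and $\gamma=300$ in our normalization. Keep these values and take the regularizer $\frac\tau N\|C\|_1+\frac b2\|C\|_F^2$ with $0<\tau<300$ and $0<b\le1/40$. Condition (5) holds because $2bd\le d/20<100d/1936$. Every global minimizer of (1) thus consists of 128 orthogonal lines with eight points each. By Remark 2, this remains true if a ten-block regularizer of any weight is added.

## 4 Related Work

**Deep subspace clustering.** Besides Meng et al. (2025), the closest work is Haeffele et al. (2021). Their Theorem 4 treats unit-norm features with exact $\ell_1$ self-expression and shows that each optimal feature has a duplicate up to sign. It leaves the number of lines and their angles undetermined. Our treatment of $p=1$ uses their idea.

Meng et al. (2026a; 2026b) carry the log-determinant model over to motion segmentation and multimodal data. The second paper quotes the noncollapse theorem for fixed $C$. Mrabah et al. (2026) obtain block-diagonal coefficients in a projector model, assuming that the features already span independent subspaces. We know of no earlier determination of the joint optima of (1) for strictly subquadratic regularizers.

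**Structured representations.** Treating features as free variables follows Mixon et al. (2020). When labels are given, the optima of maximal coding rate reduction are orthogonal subspaces of maximal total dimension (Yu et al., 2020; Wang et al., 2024). Supervised classification instead exhibits neural collapse (Papyan et al., 2020), which yields an orthogonal frame for the bias-free square loss (Tirer & Bruna, 2022). Theorem 2 shows that a collapse of this second kind occurs without labels.

**Frame energies and proof tools.** The trace identity in Lemma A1 is the one behind the frame potential (Benedetto & Fickus, 2003). Repeated orthonormal bases also minimize certain $p$-frame energies (Glazyrin & Park, 2019), which involve neither a prescribed spectrum nor an inner regression problem. Our dual vectors play the role of the oracle points of You et al. (2016). Truncating at a level and integrating over levels is a classical interpolation device (see Lorentz & Shimogaki, 1971). Finding a basis from a reweighted covariance is borrowed from independent component analysis (Cardoso, 1989).

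## 5 Conclusion

We proved a sharp spectral lower bound for the self-expression of unit-norm features with strictly subquadratic regularizers. In the regimes of Theorems 2 and 3, PRO-DSC with such a regularizer yields orthogonal subspaces without any coherence assumption, and these subspaces are $d$ lines. Among convex $\ell_p^p$ penalties, orthogonality can be guaranteed only for $1<p<2$. In these regimes, an explanation of higher-dimensional learned clusters must involve something beyond global optimality of (1), such as the network or the training algorithm.

## Appendix A: Proofs of Main Results

We write $\operatorname{avg}_j$ for the average over $N$ indices and $\operatorname{avg}_{ij}$ for the average over all $N^2$ ordered pairs.

### A.1 Preliminaries

**The conjugate.** Let $\phi$ be subquadratic. Since $\phi'$ is positive, concave and unbounded, $\phi''$ is positive and nonincreasing on $(0,\infty)$. In particular, $\phi$ is strictly convex.

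The derivative $\Phi'$ vanishes on $[0,\tau_0]$ and is the inverse of $\phi'$ on $(\tau_0,\infty)$. Hence $\Phi'$ is convex on $[0,\infty)$, and $\Phi''$ is continuous and nondecreasing on $(\tau_0,\infty)$. Define a measure by $\nu([0,\tau])=\Phi''(\tau+)$. Then
$$\Phi(x)=\frac12\int(|x|-\tau)_+^2\,\nu(d\tau).\tag{6}$$
The measure $\nu$ is supported on $[\tau_0,\infty)$, and $\tau_0$ is its only possible atom. It follows from (6) that, for $y\ge0$ and $0\le\theta\le1$,
$$\Phi(\tau_0+\theta y)\le\theta^2\,\Phi(\tau_0+y),\qquad 2\Phi(\tau_0+y)\le y\,\Phi'(\tau_0+y).\tag{7}$$
If $\phi$ is strictly subquadratic, then
$$\nu\big((0,t)\big)>0\quad\text{for every }t>\tau_0.\tag{8}$$
Otherwise, since $\Phi(t)>0$, the function $\Phi$ would be a positive multiple of $x^2$ on $[-t,t]$, and $\phi$ would be quadratic near zero.

**The scalar problem.** Assume $\gamma>\tau_0$, and let $t(s)$ be the maximizer in (3). For $s\le0$, we have $t(s)=\gamma$. For $s\ge0$, the value $t=t(s)$ lies in $(\tau_0,\gamma]$, and with $\kappa=\Phi'(t)>0$ it satisfies
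$$s\kappa=1-\frac t\gamma,\qquad m(s)=\frac\gamma2(1-s\kappa)^2+s\,\phi(\kappa).\tag{9}$$
The first identity is stationarity. The second follows from $\phi(\kappa)+\Phi(t)=\kappa t$.

For $s>0$, implicit differentiation gives $t'(s)=-\Phi'(t)/(\gamma^{-1}+s\Phi''(t))$. Thus $t(\cdot)$ is nonincreasing and $\gamma\Phi'(\gamma)$-Lipschitz on $[-1,1]$, with minimum $t_1:=t(1)>\tau_0$. Also $m'(s)=-\Phi(t(s))$. Hence $m'$ is Lipschitz on $[-1,1]$, and $m$ is $C^2$ on $(0,1)$.

**Two functionals.** For a probability measure $\mu$ on the sphere and a $d\times d$ matrix $B$, put $P_z=I-zz^\top$ and
$$V(B)=\int\|P_zBz\|^2\,d\mu(z),\qquad W(B)=\iint(y^\top Bz)^2\big(1-\langle y,z\rangle^2\big)\,d\mu(y)\,d\mu(z).$$
Write $\Sigma(\mu)=\int zz^\top d\mu$ and $\Omega(\mu)=W(I)$. We identify $Z$ with the empirical measure of its columns, which agrees with the earlier notation.

### A.2 Proof of Theorem 1

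**Lemma A1.** *Let $\phi$ be subquadratic, and let $\Sigma=\sum_as_au_au_a^\top$ be a spectral decomposition. Let $T=\sum_at_au_au_a^\top$ with $0\le\underline t\le t_a\le\gamma$, and put $K=Z^\top TZ$. Every feasible $C$ satisfies*
$$\mathcal E(Z,C)\ge\sum_a\Big[s_a\Big(t_a-\frac{t_a^2}{2\gamma}\Big)-s_a^2\,\Phi(t_a)\Big]+\varepsilon\operatorname{avg}_j\Phi(K_{jj})+D,$$
*where*
$$D=\frac1{4\gamma}\int_{(0,\underline t)}\tau\,W(T-\tau I)\,\nu(d\tau)\ \ge0 .$$

*Proof.* The residual $e_j=z_j-Zc_j$ satisfies $\frac\gamma2\|e_j\|^2\ge\langle Tz_j,e_j\rangle-\|Tz_j\|^2/(2\gamma)$. Each free entry satisfies $\phi(Nc_{ij})-Nc_{ij}K_{ij}\ge-\Phi(K_{ij})$. Summing these inequalities gives
$$\mathcal E(Z,C)\ge\sum_as_a\Big(t_a-\frac{t_a^2}{2\gamma}\Big)-\operatorname{avg}_{ij}\Phi(K_{ij})+\varepsilon\operatorname{avg}_j\Phi(K_{jj}).$$

For $\tau\ge0$, let $H^\tau=Z^\top(T-\tau I)_+Z$, where the positive part is taken on eigenvalues. For symmetric $B$, we have $\operatorname{avg}_{ij}(z_i^\top Bz_j)^2=\operatorname{tr}(B\Sigma B\Sigma)$. Hence $\operatorname{avg}_{ij}(H^\tau_{ij})^2=\sum_as_a^2(t_a-\tau)_+^2$, and (6) yields
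$$\sum_as_a^2\Phi(t_a)-\operatorname{avg}_{ij}\Phi(K_{ij})=\frac12\int\operatorname{avg}_{ij}\Big[(H^\tau_{ij})^2-(|K_{ij}|-\tau)_+^2\Big]\nu(d\tau).$$
It remains to show that the right side is at least $D$.

The matrix $T-(T-\tau I)_+$ has operator norm at most $\tau$, and the columns of $Z$ are unit vectors. Therefore $|K_{ij}|\le|H^\tau_{ij}|+\tau$, and every bracket is nonnegative.

For $0<\tau<\underline t$, we have $K=H^\tau+\tau G$. Put $x=|H^\tau_{ij}|$ and $y=\tau(1-|G_{ij}|)$. Both lie in $[0,\gamma]$, and $|K_{ij}|-\tau\le x-y$. The bracket is then at least
$$x^2-(x-y)_+^2\ \ge\ x\min\{x,y\}\ \ge\ \frac{x^2y}\gamma\ \ge\ \frac{\tau}{2\gamma}(H_{ij}^\tau)^2(1-G_{ij}^2).$$
Averaging and integrating over $(0,\underline t)$ gives $D$. ∎

**Lemma A2.** *Let $\mu$ be a probability measure on the sphere.*

*a) If $B=\sum_ax_au_au_a^\top$ for an orthonormal basis $(u_a)$, then*
$$V(B)=\frac12\sum_{a,b}(x_a-x_b)^2\int\langle z,u_a\rangle^2\langle z,u_b\rangle^2\,d\mu(z).$$

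*b) If $A=\int\xi(y)\,yy^\top d\mu(y)$ for a bounded measurable $\xi$, then $V(AB)\le\|\xi\|_\infty^2W(B)$ for every $B$. In particular, $V(\Sigma)\le\Omega$.*

*Proof.* a) The quantity $\|P_zBz\|^2=\|Bz\|^2-(z^\top Bz)^2$ is the variance of the $x_a$ under the probability weights $\langle z,u_a\rangle^2$.

b) We have $P_zABz=\int\xi(y)(y^\top Bz)P_zy\,d\mu(y)$ and $\|P_zy\|^2=1-\langle y,z\rangle^2$. Apply Jensen's inequality and integrate over $z$. ∎

*Proof of Theorem 1.* All constants in this proof depend only on $\gamma$ and $\phi$. Apply Lemma A1 with $t_a=t(s_a-\varepsilon)$ and $\underline t=t_1$. This gives
$$\mathcal E(Z,C)\ge\sum_as_a\,m(s_a-\varepsilon)+D-\varepsilon J,\qquad J=\sum_as_a\Phi(t_a)-\operatorname{avg}_j\Phi(K_{jj}).\tag{10}$$

**Step 1: $J\le C_1\Omega$.** Put $w_{ja}=\langle z_j,u_a\rangle^2$, so that $s_a=\operatorname{avg}_jw_{ja}$. Then
$$J=\operatorname{avg}_j\Big[\sum_aw_{ja}\Phi(t_a)-\Phi\Big(\sum_aw_{ja}t_a\Big)\Big]\le\frac12\Phi''(\gamma)\,V(T),$$
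because $\Phi''\le\Phi''(\gamma)$ on $[t_1,\gamma]$. By Lemma A2 and the Lipschitz bound on $t(\cdot)$,
$$V(T)\le(\gamma\Phi'(\gamma))^2\,V(\Sigma)\le(\gamma\Phi'(\gamma))^2\,\Omega .$$

**Step 2: $D\ge c_1\Omega$ when $\varepsilon$ is small.** We distinguish two cases.

Suppose first that $\nu((\tau_0,t_1))>0$. The measure $\pi(d\tau)=\tau\,\nu(d\tau)/(4\gamma)$ on $(\tau_0,t_1)$ is finite, nonzero and has no atoms. Thus $c_1=\min_x\int(x-\tau)^2d\pi$ is positive. For every pair $(i,j)$, we have $\int(K_{ij}-\tau G_{ij})^2d\pi\ge c_1G_{ij}^2$. Multiplying by $1-G_{ij}^2$ and averaging gives $D\ge c_1\Omega$.

Otherwise, (8) shows that $\tau_0>0$ and $\nu(\{\tau_0\})>0$. This is the case of the elastic net. With $B=T-\tau_0I$, we have
$$D=\frac{\tau_0\,\nu(\{\tau_0\})}{4\gamma}\,W(B),$$
so it suffices to bound $\Omega$ by a multiple of $W(B)$.

We first bound $V(T)$. The function $\chi(t)=(t-\tau_0)/\Phi'(t)$ is positive and nonincreasing on $(\tau_0,\gamma]$, because $\Phi'$ is convex and vanishes at $\tau_0$. Put $c_2=\chi(\gamma)/(2\gamma)$ and assume $\varepsilon\le c_2$. The eigenvalues of $\Sigma B$ are $f(s_a)$, where $f(s)=s\,(t(s-\varepsilon)-\tau_0)$. For $s\ge\varepsilon$ and $t=t(s-\varepsilon)$, equation (9) gives
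$$f(s)=(1-t/\gamma)\,\chi(t)+\varepsilon(t-\tau_0).$$
Let $\varepsilon\le s<\tilde s\le1$, with corresponding values $t\ge\tilde t$. Since $\chi(\tilde t)\ge\chi(t)$,
$$f(\tilde s)-f(s)\ \ge\ (t-\tilde t)\big(\chi(t)/\gamma-\varepsilon\big)\ \ge\ c_2(t-\tilde t).$$
On $[0,\varepsilon]$, the function $f$ increases while $t(s-\varepsilon)$ is constant. Hence $f(\tilde s)-f(s)\ge c_2(t-\tilde t)$ for all $0\le s<\tilde s\le1$. Lemma A2 now gives
$$V(T)\le c_2^{-2}\,V(\Sigma B)\le c_2^{-2}\,W(B).$$

Next, $Bz_j=(z_j^\top Bz_j)z_j+P_{z_j}Tz_j$, and $z_j^\top Bz_j\ge t_1-\tau_0$. Taking the inner product with $z_i$ yields
$$(t_1-\tau_0)|G_{ij}|\le|z_i^\top Bz_j|+\|P_{z_j}Tz_j\|.$$
Square this inequality, multiply by $1-G_{ij}^2$, and average. We obtain
$$(t_1-\tau_0)^2\,\Omega\le2W(B)+2V(T)\le2(1+c_2^{-2})\,W(B),$$
which completes Step 2.

Steps 1 and 2 turn (10) into (4) with $c_0=c_1/2$, as soon as $\varepsilon$ is below a positive constant. This holds for $N\ge N_1$, and for every $N$ if $\varepsilon=0$.

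**Step 3: equality.** If $\Omega(Z)=0$, the columns lie on orthogonal lines, and the nonzero $s_a$ are the fractions of columns on these lines. For $z_j$ on line $a$, set the free entries to $c_{ij}=G_{ij}\kappa_a/N$, where $\kappa_a=\Phi'(t(s_a-\varepsilon))>0$. Column $j$ then has $N(s_a-\varepsilon)$ nonzero entries. By (9), it contributes $m(s_a-\varepsilon)/N$ to $\mathcal E$. Summing over $j$ gives equality in (4). The optimal $C$ is unique because $\phi$ is strictly convex. ∎

### A.3 Proofs of Corollary 1 and Theorem 2

Throughout this subsection, the hypotheses of Theorem 1 hold. Define
$$h_\varepsilon(s)=-\tfrac12\log(1+\alpha s)+s\,m(s-\varepsilon),\qquad F_\varepsilon(X)=\operatorname{tr}h_\varepsilon(X),$$
where $X$ ranges over the set $\mathcal D$ of positive semidefinite $d\times d$ matrices of trace one. Theorem 1 says that
$$\mathcal L^\star(Z)\ge F_\varepsilon(\Sigma)+c_0\,\Omega(Z),\quad\text{with equality if }\Omega(Z)=0.\tag{11}$$
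By Section A.1, $h'_\varepsilon$ is $L$-Lipschitz on $[0,1]$ for some $L=L(\alpha,\gamma,\phi)$. As $N\to\infty$, $h_\varepsilon\to h_0$ uniformly on $[0,1]$, and $h_\varepsilon''\to h_0''$ uniformly on compact subsets of $(0,1)$.

For an orthonormal basis $v=(v_a)$, let $X_v=\sum_a(v_a^\top Xv_a)v_av_a^\top$ be the diagonal part of $X$. Put
$$\delta_v(z)=1-\sum_a\langle z,v_a\rangle^4,\qquad \eta(X,v)=\frac{[F_\varepsilon(X_v)-F_\varepsilon(X)]_+}{\|X-X_v\|_F^2},$$
with $\eta=0$ if $X=X_v$.

**Lemma A3.** *Form $Z'$ by independently replacing each $z_j$ with $v_a$ with probability $\langle z_j,v_a\rangle^2$. Then*
$$\mathbb E\,\mathcal L^\star(Z')\le\mathcal L^\star(Z)-c_0\,\Omega(Z)+\Big(\frac L{2N}+\eta(\Sigma,v)\Big)\operatorname{avg}_j\delta_v(z_j).$$

*Proof.* Put $R=\operatorname{avg}_j\delta_v(z_j)$, and let $n_a$ count the columns sent to $v_a$. By (11), $\mathcal L^\star(Z')=\sum_ah_\varepsilon(n_a/N)$. The variables $n_a/N$ have means $v_a^\top\Sigma v_a$, and their variances sum to $R/N$. Hence
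$$\mathbb E\,\mathcal L^\star(Z')\le F_\varepsilon(\Sigma_v)+\frac{LR}{2N}.$$
By Jensen's inequality,
$$\|\Sigma-\Sigma_v\|_F^2=\sum_{a\ne b}\big(\operatorname{avg}_j\langle z_j,v_a\rangle\langle z_j,v_b\rangle\big)^2\le R.$$
Thus $F_\varepsilon(\Sigma_v)\le F_\varepsilon(\Sigma)+\eta R$, and (11) completes the proof. ∎

*Proof of Corollary 1.* Apply Lemma A3 with an eigenbasis of $\Sigma$. Then $\eta=0$, $\delta_v\le1$, and $\min\mathcal L\le\mathbb E\,\mathcal L^\star(Z')$. ∎

An eigenbasis of $\Sigma$ can be unstable near repeated eigenvalues. For the exact result we use a different basis, and we need to control $\eta$.

**Lemma A4.** *We always have $\eta\le L/2$. Suppose that (2) holds and that $\Sigma_*$ minimizes $F_0$ on $\mathcal D$. Then:*

*a) $\Sigma_*$ is invertible;*

*b) for each $\zeta>0$, there are a neighborhood $U$ of $\Sigma_*$ in $\mathcal D$ and an $N_2$ such that $\eta(X,v)\le\zeta$ whenever $N\ge N_2$ and $X,X_v\in U$.*

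*Proof.* The function $h_\varepsilon(s)+Ls^2/2$ is convex, and the diagonal entries of $X$ in any orthonormal basis are doubly stochastic averages of its eigenvalues. Therefore
$$F_\varepsilon(X_v)+\tfrac L2\|X_v\|_F^2\le F_\varepsilon(X)+\tfrac L2\|X\|_F^2.$$
Since $\|X\|_F^2-\|X_v\|_F^2=\|X-X_v\|_F^2$, we get $\eta\le L/2$.

a) With $t=t(s)$, equations (7) and (9) give
$$(s\,m(s))'=t-\frac{t^2}{2\gamma}-2s\Phi(t)\ \ge\ t-\frac{t^2}{2\gamma}-st\,\Phi'(t)=\frac{t^2}{2\gamma}>0.$$
Also $m(0)=\gamma/2$. For every $s\ge1/d$, condition (2) thus implies
$$h_0'(0)=\frac{\gamma-\alpha}2\le-\frac{\alpha d}{2(\alpha+d)}<h_0'(s).$$
If $\Sigma_*$ had a zero eigenvalue, moving a little mass to it from the largest eigenvalue would decrease $F_0$.

b) We use the following fact (Lewis & Sendov, 2001). If $h$ is $C^2$ on an open interval, then $X\mapsto\operatorname{tr}h(X)$ is $C^2$ on the symmetric matrices with spectrum in that interval. Its gradient is $h'(X)$, and its second derivative at $\operatorname{Diag}(x)$ in a symmetric direction $O$ is
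$$\sum_{a,b}O_{ab}^2\int_0^1h''\big(x_b+\theta(x_a-x_b)\big)\,d\theta.$$

By part a), $\Sigma_*$ is a minimizer in the relative interior of $\mathcal D$, and its eigenvalues lie in $(0,1)$. So the Hessian of $F_0$ at $\Sigma_*$ is positive semidefinite on traceless directions. By continuity of this Hessian and the convergence of $h_\varepsilon''$, there is a ball $U$ around $\Sigma_*$ on which, for all large $N$,
$$\nabla^2F_\varepsilon[O,O]\ge-2\zeta\|O\|_F^2\quad\text{for all traceless symmetric }O.$$
The direction $O=X-X_v$ is traceless and orthogonal to the gradient $h'_\varepsilon(X_v)$. Taylor's formula on the segment from $X_v$ to $X$ gives $F_\varepsilon(X)\ge F_\varepsilon(X_v)-\zeta\|O\|_F^2$. ∎

*Proof of Theorem 2.* Since $\phi$ is coercive, $\mathcal L^\star$ is continuous, and minimizers exist in both problems by compactness. Take any sequence of minimizers with $N\to\infty$. In part a), let $\mu_N$ be the empirical measure of the features. In part b), let $\mu_N$ be the minimizing measure. Pass to a subsequence along which $\mu_N\to\mu$ weakly.

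It suffices to show that, eventually along this subsequence, $\Omega(\mu_N)=0$ and $\Sigma(\mu_N)$ is invertible. This rules out an infinite sequence of counterexamples. The statement about the affinity graph then follows from Theorem 1.

**Step 1: the limit.** Place the features on orthogonal lines, in proportions that converge to the eigenvalues of a minimizer of $F_0$. By (11), together with the law of large numbers in part b), the optimal values have limit superior at most $\min F_0$.

In part b), $\mathbb E\,\Omega(Z)=(1-1/N)\,\Omega(\mu_N)$, and $\Sigma(Z)\to\Sigma(\mu)$ in probability. So in both parts, (11) shows that the optimal values have limit inferior at least $F_0(\Sigma(\mu))+c_0\Omega(\mu)$.

Consequently, $\Sigma_*=\Sigma(\mu)$ minimizes $F_0$, and $\Omega(\mu)=0$. By Lemma A4, $\Sigma_*$ is invertible, and so is $\Sigma(\mu_N)$ for large $N$. Any two points in the support of $\mu$ are parallel or orthogonal. Thus $\mu$ is supported on $d$ lines, spanned by orthonormal vectors $q_1,\dots,q_d$, with masses $s_a^*>0$.

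**Step 2: a stable basis.** Define
$$\xi(z)=\sum_{a=1}^d\frac a{s_a^*}\langle z,q_a\rangle^2,\qquad A_N=\int\xi(z)\,zz^\top d\mu_N(z).$$
Then $A_N\to\sum_aa\,q_aq_a^\top$. For large $N$, the eigenvalues of $A_N$ are at least $1/2$ apart, and its eigenbasis $v=v^N$ can be chosen to converge to $(q_a)$. Since $\delta_v(z)=\sum_{a\ne b}\langle z,v_a\rangle^2\langle z,v_b\rangle^2$, Lemma A2 applied to $\mu_N$ gives
$$\int\delta_v\,d\mu_N\ \le\ 8\,V(A_N)\ \le\ 8\|\xi\|_\infty^2\,\Omega(\mu_N).\tag{12}$$

**Step 3: part a).** Rounding cannot improve a global minimizer. By Lemma A3 and (12),
$$c_0\,\Omega(\mu_N)\le8\|\xi\|_\infty^2\Big(\frac L{2N}+\eta(\Sigma(\mu_N),v)\Big)\Omega(\mu_N).$$
Both $\Sigma(\mu_N)$ and $\Sigma(\mu_N)_v$ converge to $\Sigma_*$, so $\eta\to0$ by Lemma A4. Hence $\Omega(\mu_N)=0$ for large $N$.

**Step 4: part b).** The basis $v$ depends on $\mu_N$ but not on the batch. The rounded columns are therefore independent draws from a single measure $\mu_N'$, and $\mathcal M_N(\mu_N')\ge\mathcal M_N(\mu_N)$. Take expectations in Lemma A3. By symmetry among the columns,
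$$c_0\Big(1-\frac1N\Big)\Omega(\mu_N)\le\mathbb E\Big[\delta_v(z_1)\Big(\frac L{2N}+\mathbb E\big[\eta(\Sigma(Z),v)\mid z_1\big]\Big)\Big].\tag{13}$$
For every value of $z_1$, independence gives
$$\mathbb E\big[\|\Sigma(Z)-\Sigma(\mu_N)\|_F^2\mid z_1\big]\le4/N.$$
Thus $\Sigma(Z)$ and $\Sigma(Z)_v$ converge to $\Sigma_*$ in conditional probability, uniformly in $z_1$. Since $\eta\le L/2$, Lemma A4 shows that the inner expectation in (13) tends to zero uniformly in $z_1$. By (12), the right side of (13) is at most $o(1)\,\Omega(\mu_N)$. Hence $\Omega(\mu_N)=0$ for large $N$. ∎

### A.4 Proof of Theorem 3

Put
$$\sigma=\frac1d,\qquad \rho=\frac{\alpha d}{\alpha+d}<d,\qquad t_*=t(\sigma-\varepsilon),\qquad \kappa=\Phi'(t_*),\qquad y=t_*-\tau_0 .$$
Since $n\ge2$, we have $\sigma-\varepsilon\ge\sigma/2$. By (9), $\kappa\le2d(1-y/\gamma)$. Therefore $t_*=\phi'(\kappa)\le\min\{\gamma,\phi'(2d)\}$, and (5) and (7) give
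$$y\le\frac{\rho^2}{16d},\qquad \Phi(t_*)\le\frac{y\kappa}2\le\frac{\rho^2}{16}.\tag{14}$$

Define
$$g(t)=(1+\varepsilon\kappa)t-\frac{t^2}{2\gamma},\qquad Q(s,t)=s\,g(t)-s^2\Phi(t).$$
We have $\Phi(K_{jj})\ge\kappa K_{jj}-\phi(\kappa)$ and $\operatorname{avg}_jK_{jj}=\sum_as_at_a$. So for any choice of $t_a\in[0,\gamma]$, Lemma A1 with $\underline t=\min_at_a$ gives
$$\mathcal E(Z,C)\ge\sum_aQ(s_a,t_a)-\varepsilon\phi(\kappa)+D.\tag{15}$$

Put $Q_*=Q(\sigma,t_*)$ and $\ell=g(t_*)-2\sigma\Phi(t_*)$. For $s\in[0,1]$, write $x=\rho(s-\sigma)$, and note that $x>-1$. We claim that some $t\in[\tau_0,t_*]$ satisfies
$$Q(s,t)\ge Q_*+\ell(s-\sigma)-\tfrac18\min\{x^2,|x|\}.\tag{16}$$

If $x\le1$, take $t=t_*$. Then $Q(s,t_*)=Q_*+\ell(s-\sigma)-\Phi(t_*)(s-\sigma)^2$, and (14) gives (16).

If $x>1$, take $t=\tau_0+(\sigma/s)y$. By (7), $s^2\Phi(t)\le\sigma^2\Phi(t_*)$. By concavity, $s\,g(t)\ge\sigma g(t_*)+(s-\sigma)g(\tau_0)$. Hence
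$$Q(s,t)\ge Q_*+g(\tau_0)(s-\sigma).$$
Equation (9) gives $g'(t_*)=\sigma\kappa$, so
$$\ell-g(\tau_0)\le g(t_*)-g(\tau_0)=\sigma\kappa y+\frac{y^2}{2\gamma}\le2y\le\frac\rho8 .$$
This proves (16).

For the log-determinant, $1+\alpha s=(1+\alpha\sigma)(1+x)$. For $x>-1$, we have the elementary inequality
$$\tfrac12\big(x-\log(1+x)\big)\ge\tfrac{1-\log2}2\min\{x^2,|x|\}\ge\tfrac17\min\{x^2,|x|\}.$$
Sum this inequality and (16) over the eigenvalues. The linear terms cancel because $\sum_a(s_a-\sigma)=0$. Also $dQ_*-\varepsilon\phi(\kappa)=m(\sigma-\varepsilon)$. With $x_a=\rho(s_a-\sigma)$, inequality (15) yields
$$\mathcal L(Z,C)\ge-\frac d2\log(1+\alpha\sigma)+m(\sigma-\varepsilon)+D+\frac1{56}\sum_a\min\{x_a^2,|x_a|\}.\tag{17}$$

To attain the constant in (17), let $\Sigma=\sigma I$ and set the free entries to $c_{ij}=\kappa G_{ij}/N$. Then $ZC=\kappa(\sigma-\varepsilon)Z$. If $\phi$ is quadratic or $\Omega(Z)=0$, then $\phi(\kappa G_{ij})=G_{ij}^2\phi(\kappa)$, and the regularizer equals $(\sigma-\varepsilon)\phi(\kappa)$. By (9), $\mathcal E=m(\sigma-\varepsilon)$. Such a $Z$ exists because $d$ divides $N$. This proves the formula for the minimum and the optimality of all the configurations listed.

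Conversely, (17) forces every minimizer to have $\Sigma=\sigma I$ and $D=0$. The first condition proves part b). It also gives $T=t_*I$, and so
$$D=\frac{\Omega(Z)}{4\gamma}\int_{(0,t_*)}\tau(t_*-\tau)^2\,\nu(d\tau).$$
If $\phi$ is strictly subquadratic, the integral is positive by (8), so $\Omega(Z)=0$. Since $\Sigma=\sigma I$, each line holds $n$ columns. By strict convexity, the optimal $C$ is the one constructed above. This proves part a). ∎

### A.5 Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4.* The hypotheses imply that $\phi'(c)=0$ if and only if $c=0$. Fix $j$ and put $e=z_j-Zc_j$. Stationarity in each free entry gives
$$\gamma\langle z_i,e\rangle=\phi'(Nc_{ij}).$$
If $e=0$, then $c_j=0$ and hence $e=z_j\ne0$, a contradiction. So $e\ne0$. Moreover, $z_i\perp e$ for every $i$ in $I_j=\{i\ne j:c_{ij}=0\}$.

We claim that the columns indexed by $I_j$ are linearly independent. Suppose instead that $Zw=0$ for a vector $w$ supported on $I_j$, with $w_i=1$ for some $i$. Change only $z_i$ and $c_j$, to
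$$z_i(\theta)=\cos\theta\,z_i+\sin\theta\,\frac e{\|e\|},\qquad c_j(u)=c_j+uw .$$
These changes are feasible. The $j$-th residual becomes $e-u(z_i(\theta)-z_i)$, and no other residual depends on $u$. The objective $f(\theta,u)$ therefore satisfies
$$f(\theta,u)=f(\theta,0)-\frac\gamma N\|e\|\,u\sin\theta+\frac{\gamma u^2}{2N}\|z_i(\theta)-z_i\|^2+\frac1{N^2}\sum_{l\in I_j}\phi(Nuw_l).$$
At the origin, $f_{uu}=0$ because $\phi''(0)=0$, while $f_{\theta u}=-\gamma\|e\|/N\ne0$. The Hessian has negative determinant, which contradicts local minimality. This proves the claim. Since these columns lie in $e^\perp$, we get $|I_j|\le d-1$.

Now suppose that the columns split into nonempty, mutually orthogonal sets with index sets $S_1$ and $S_2$. By convexity, $C$ is a global minimizer of $\mathcal E(Z,\cdot)$. Deleting the coefficients between $S_1$ and $S_2$ increases no residual, and it strictly lowers the regularizer if any of them is nonzero. So they all vanish. Then $S_1\subseteq I_j$ for $j\in S_2$, and $S_2\subseteq I_j$ for $j\in S_1$. Each set is linearly independent by the claim, and the two sets are orthogonal. Hence $N\le d$. ∎

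*Proof of Corollary 2.* For $1<p\le2$, we have $\tau_0=0$ and $\phi'(2d)=\beta p(2d)^{p-1}\le4d\beta$, so (5) holds. For $1<p<2$, all global minimizers are decomposable by Theorem 3a). For $p>2$, none is decomposable, by Theorem 4.

For the two endpoints, let $Z$ contain $N/(d+1)\ge2$ copies of each vertex of a regular simplex. It is a unit-norm tight frame and is not decomposable. For $p=2$, it is optimal by Theorem 3b).

For $p=1$, any feasible pair satisfies $\|z_j-Zc_j\|\ge1-\|c_j\|_1$. Therefore
$$\mathcal E(Z,C)\ge\min_{x\ge0}\Big\{\frac\gamma2(1-x)_+^2+\beta x\Big\}.$$
The minimizing $x$ lies in $[0,1]$. The repeated simplex attains the bound by giving each column the weight $x$ on one of its duplicates. It also maximizes the log-determinant, since $\Sigma=I/d$. It is therefore a global minimizer. ∎

## Appendix B: Limitations and Failure Cases

**Limitations.** Our theorems concern unit-norm features and free, signed coefficients. They do not cover the Sinkhorn parameterization used in the implementation of PRO-DSC, an encoder of limited capacity, or the training dynamics. They therefore do not contradict the reported experiments. Only Example 1 treats the weaker constraint $\|Z\|_F^2=N$. The sample size in Theorem 2 comes from a compactness argument, may depend on $d$, and is not explicit. For subquadratic regularizers, we make no claim about local minimizers.

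**Failure cases.** Some assumption on $N$ is needed for exact orthogonality. Take $N=d+1$ and $\phi=\beta\phi_0$ with a fixed subquadratic $\phi_0$. The regular simplex has $\Sigma=I/d$, and each vertex is minus the sum of the others. As $\beta\to0$, its loss tends to the smallest possible value of the log-determinant term. The covariance of any global minimizer must then tend to $I/d$. This is impossible for $d+1$ unit vectors on orthogonal lines, whose covariance eigenvalues are multiples of $1/(d+1)$.
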